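# A Short Convergence Proof for Stochastic Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Q-learning replaces the maximum over all actions in the Q-learning update by a maximum over a random subset. Fourati, Aggarwal and Alouini (2024) proved that it converges with probability 1 by appealing to a general stochastic approximation theorem. We give a complete proof in less than a page, assuming only Banach's fixed-point theorem and the convergence of $L^2$-bounded martingales. The idea is to add to the current error the sum of all future noise, measured at the fixed point. The noise then cancels exactly, and the amount by which the corrected error exceeds any fixed tolerance eventually decreases to zero. No averaging lemma, preliminary bound on the iterates, or induction over epochs is needed. A short supplement settles the undiscounted case.

## 1. Introduction

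Value-based reinforcement learning (RL) becomes expensive when actions are numerous, because each update maximizes over all of them. Stochastic Q-learning (Fourati et al., 2024) lowers this cost by maximizing over a random subset. The main theorem of that work, Theorem 6.1, asserts that the iterates converge almost surely to the solution of the corresponding Bellman equation, for every subset distribution and under the usual conditions on the learning rates.

The original proof checks a contraction property and a variance bound, and then invokes the theorem of Jaakkola et al. (1994). The difficulty lies in that theorem, whose proof must average out the noise, keep the iterates bounded, and combine these facts with the contraction. This raises a question: *how much of that work does the convergence theorem need?*

This work shows that the first two tasks can be dropped. Earlier proofs compare the error with a weighted average of the *past* noise, and must prove that this average vanishes. We use the sum of the *future* noise, which vanishes because it is the tail of a convergent series. The contributions are the following:

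- We prove the discounted theorem in full, for any subset distribution, initial estimate, behavior policy, and history-dependent learning rates satisfying the original conditions. The whole proof is Appendix A.
- We settle the endpoint $\gamma=1$, which the original statement admits but its proof does not cover. Convergence holds whenever the Bellman equation determines a target. The argument, in Appendix B, also reproves the sup-norm theorem of Jaakkola et al. (1994).

## 2. Related Works

Boutilier et al. (2018) studied Q-learning with random action sets and derived its convergence from the classical theory. Since ordinary Q-learning is a special case of the theorem, the proofs to compare with are those for Q-learning itself.

Watkins and Dayan (1992) construct an auxiliary decision process that replays past experience, and Regehr and Ayoub (2021) give a detailed elementary account of that argument. Jaakkola et al. (1994) and Tsitsiklis (1994) control the size of the iterates by rescaling and then shrink the error in stages. All of these use an *averaging lemma*: for martingale noise $\xi_t$, the process $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t$ tends to zero. Karandikar and Vidyasagar (2021) obtain such a lemma from the Robbins–Siegmund theorem.

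The most direct treatment we know is that of Belomestny et al. (2026, Lemma 2). It starts from martingale convergence, as ours does. However, it takes boundedness of the process as a hypothesis, and it must pass from the noise series to the weighted noise sums of the unrolled recursion, which is again the averaging lemma. Our proof has neither step.

The individual devices we use have precedents. Measuring the noise at the fixed point is the approach of Szepesvári and Littman (1999) and Wainwright (2019), both of whom then work with an averaged process like $W_t$. Adding a tail of the noise to the iterate is the perturbed-state technique of stochastic approximation (Kushner and Yin, 2003). The noise-free recursion at which we arrive also occurs in Jaakkola et al. (1994) and Szepesvári and Littman (1999). Our contribution is to combine them so that the intermediate results become unnecessary.

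## 3. Problem Description

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $\mathcal P$, reward function $r$, and discount factor $\gamma\in[0,1]$. Let $\mathbb P$ be any distribution on the subsets of $\mathcal A$. As in Fourati et al. (2024), a maximum over the empty set is $0$.

A *table* is a real function on $\mathcal X\triangleq\mathcal S\times\mathcal A$, and $\|\cdot\|$ is the sup-norm. Operations and inequalities between tables are entrywise, and scalars are identified with constant tables.

Let $\mathcal F_t$ be the history up to and including the choice of the pair $x_t=(s_t,a_t)$ and of the learning rates $\alpha_t:\mathcal X\to[0,1]$. The rule for these choices is arbitrary. Only the visited entry is updated, so $\alpha_t(x)=0$ for $x\ne x_t$.

The agent then observes a reward $r_t$, a successor state $s_t'$, and a subset $\mathcal C_t$, all $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the variables $s'_t\sim\mathcal P(\cdot\mid x_t)$ and $\mathcal C_t\sim\mathbb P$ are independent. The rewards satisfy $\mathbb E[r_t\mid\mathcal F_t]=r(x_t)$ and $|r_t|\le\bar r$ for a constant $\bar r$. This includes the case $r_t=r(x_t)$.

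Starting from any table $Q_0$, Stochastic Q-learning performs the update

$$
Q_{t+1}=(1-\alpha_t)Q_t+\alpha_tY_t(Q_t),\qquad Y_t(q)\triangleq r_t+\gamma\max_{b\in\mathcal C_t}q(s'_t,b). \tag{1}
$$

For every table $q$ we have $\mathbb E[Y_t(q)\mid\mathcal F_t]=(\Phi q)(x_t)$, where

$$
(\Phi q)(x)\triangleq r(x)+\gamma\sum_{\mathcal C\subseteq\mathcal A}\sum_{s'\in\mathcal S}\mathbb P(\mathcal C)\,\mathcal P(s'\mid x)\max_{b\in\mathcal C}q(s',b).
$$

The target $Q^*$ is defined by the Bellman equation

$$
Q^*=\Phi Q^*. \tag{2}
$$

## 4. Proposed Approach

### 4.1 Noise at the Fixed Point

Let $\Delta_t\triangleq Q_t-Q^*$, and split $Y_t(Q_t)-Q^*(x_t)$ into the two terms

$$
G_t\triangleq Y_t(Q_t)-Y_t(Q^*),\qquad \xi_t\triangleq Y_t(Q^*)-Q^*(x_t). \tag{3}
$$

The two maxima in $G_t$ use the same state and the same subset, so $|G_t|\le\gamma\|\Delta_t\|$ on every sample path. The noise $\xi_t$ is centered, and it is bounded whatever the iterates do.

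### 4.2 Tail Correction

The series $\sum_t\alpha_t\xi_t$ converges almost surely, and we add its tail $R_t\triangleq\sum_{k\ge t}\alpha_k\xi_k$ to the error. At step $t$ the error gains $\alpha_t\xi_t$ and the tail loses the same amount, so this term disappears from the recursion for $\Delta_t+R_t$. The tail depends on the future. This is harmless, because the rest of the argument concerns a single sample path.

## 5. Stochastic Q-learning Convergence

**Theorem 5.1.** *In the setting of Section 3, suppose that $\gamma<1$ or $\mathbb P(\emptyset)>0$. Then Eq. (2) has a unique solution $Q^*$. If, almost surely,*

$$
\sum_t\alpha_t(x)=\infty\quad\text{and}\quad\sum_t\alpha_t(x)^2<\infty\qquad\text{for all }x\in\mathcal X, \tag{4}
$$

*then $Q_t\to Q^*$ with probability 1, for every initial estimate $Q_0$.*

*Remark 5.2.* The only excluded case is $\gamma=1$ with $\mathbb P(\emptyset)=0$. There $\Phi(q+c)=\Phi q+c$ for every constant $c$, so Eq. (2) has either no solution or infinitely many, and does not define $Q^*$. Convergence can also fail: with one state, one action and reward $1$, we get $Q_t=Q_0+\sum_{k<t}\alpha_k\to\infty$. Theorem 5.1 therefore covers every case in which the original statement is well posed.

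The proof, in Appendix A.1, rests on two lemmas. The first is deterministic and is proved by the tail correction in Appendix A.2.

**Lemma 5.3.** *Let $0\le\kappa<1$, and let $\Delta_t,G_t,\xi_t,\alpha_t$ be any tables with $0\le\alpha_t\le1$ and*

$$
\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t(G_t+\xi_t),\qquad\|G_t\|\le\kappa\|\Delta_t\|. \tag{5}
$$

*If $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)\xi_t(x)$ converges for every $x\in\mathcal X$, then $\Delta_t\to0$.*

The second is a textbook fact (Williams, 1991, Chapter 12), whose proof we recall in Appendix A.3.

**Lemma 5.4.** *Let $Z_t$ be square-integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E[Z_t\mid\mathcal F_t]=0$. If $\sum_t\mathbb E[Z_t^2\mid\mathcal F_t]<\infty$ almost surely, then $\sum_tZ_t$ converges almost surely.*

For $\gamma<1$, the splitting (3) puts the error in the form (5). Lemma 5.4 shows that the noise series converges, and Lemma 5.3 then applies to almost every path.

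## 6. Discussion

Besides the tail correction, the proof consists of one use of martingale convergence and one noise-free contraction argument. Each corresponds to a special case of the theorem. With one state-action pair, $\gamma=0$ and $\alpha_t=1/(t+1)$, the theorem is the strong law of large numbers for bounded martingale differences. With no randomness, it is the convergence of asynchronous relaxed value iteration.

Because no preliminary bound on the iterates is used, the discounted proof also applies to unbounded rewards with uniformly bounded conditional variance. It applies as well when the subset distribution depends on the successor state, as in Boutilier et al. (2018), once $\Phi$ is defined accordingly. Like the original theorem, it allows memory in action selection but not in the subsets used for value updates.

## 7. Conclusion

Adding the future noise to the error reduces the convergence of Stochastic Q-learning to a noise-free inequality. This gives a self-contained proof of the theorem of Fourati et al. (2024) and, on taking $\mathbb P(\mathcal A)=1$, of the convergence of ordinary Q-learning.

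## Impact Statement

This work simplifies the analysis of an existing algorithm and introduces no new learning method.

## A. Stochastic Q-learning Convergence Proofs

We use two outside facts. A contraction of a nonempty complete metric space has a unique fixed point (Banach). A martingale with uniformly bounded second moments converges almost surely (Doob).

### A.1 Proof of Theorem 5.1

The maxima of $q(s',\cdot)$ and $q'(s',\cdot)$ over the same set differ by at most $\|q-q'\|$, and they agree when the set is empty. Hence

$$
|Y_t(q)-Y_t(q')|\le\gamma\|q-q'\|,\qquad\|\Phi q-\Phi q'\|\le\gamma\bigl(1-\mathbb P(\emptyset)\bigr)\|q-q'\|. \tag{6}
$$

By the second inequality and Banach's theorem, $Q^*$ exists and is unique.

Let $\gamma<1$; the endpoint $\gamma=1$ is treated in Appendix B. Put $\Delta_t=Q_t-Q^*$, and define $G_t$ and $\xi_t$ by Eq. (3). Since $\alpha_t$ vanishes off $x_t$, subtracting $Q^*$ from Eq. (1) and using Eq. (6) gives Eq. (5) with $\kappa=\gamma$. Moreover,

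$$
\mathbb E[\xi_t\mid\mathcal F_t]=(\Phi Q^*-Q^*)(x_t)=0,\qquad|\xi_t|\le\bar r+2\|Q^*\|.
$$

By Eq. (4), Lemma 5.4 applies to $Z_t=\alpha_t(x)\xi_t$ for each of the finitely many $x$. So the hypotheses of Lemma 5.3 hold on almost every path, and $Q_t\to Q^*$ almost surely. $\square$

### A.2 Proof of Lemma 5.3

Let $R_t\triangleq\sum_{k\ge t}\alpha_k\xi_k$ and $D_t\triangleq\Delta_t+R_t$. Then $R_t\to0$, and adding $R_{t+1}=R_t-\alpha_t\xi_t$ to Eq. (5) gives

$$
D_{t+1}=(1-\alpha_t)D_t+\alpha_t(G_t+R_t). \tag{7}
$$

Fix $\varepsilon>0$ and let $u_t\triangleq\max\{|D_t|-\varepsilon,0\}$. Choose $T$ such that $2\|R_t\|\le(1-\kappa)\varepsilon$ for all $t\ge T$. For these $t$,

$$
|D_t|\le u_t+\varepsilon,\qquad\|G_t+R_t\|\le\kappa\|D_t\|+2\|R_t\|\le\kappa\|u_t\|+\varepsilon.
$$

Substituting both bounds into Eq. (7) yields the noise-free inequality

$$
u_{t+1}\le(1-\alpha_t)u_t+\alpha_t\kappa\|u_t\|. \tag{8}
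$$

In particular, $\|u_t\|$ is nonincreasing for $t\ge T$. Let $L$ be its limit.

For $t\ge m\ge T$, Eq. (8) gives $u_{t+1}-\kappa\|u_m\|\le(1-\alpha_t)(u_t-\kappa\|u_m\|)$, and therefore

$$
u_t\le\kappa\|u_m\|+\|u_m\|\prod_{k=m}^{t-1}(1-\alpha_k).
$$

As $t\to\infty$, the product tends to $0$ at each of the finitely many $x$, because $\sum_k\alpha_k(x)=\infty$. Thus $L\le\kappa\|u_m\|$. Letting $m\to\infty$ gives $L\le\kappa L$, so $L=0$.

Hence $\limsup_t\|\Delta_t\|=\limsup_t\|D_t\|\le\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

### A.3 Proof of Lemma 5.4

Let $v_t\triangleq\mathbb E[Z_t^2\mid\mathcal F_t]$ and fix a positive integer $N$. The indicator $I_t\triangleq\mathbf 1\{v_0+\dots+v_t\le N\}$ is $\mathcal F_t$-measurable. So the sums $\sum_{k<t}I_kZ_k$ form a martingale, with second moments $\mathbb E\sum_{k<t}I_kv_k\le N$, and they converge almost surely. On the event $\{\sum_tv_t\le N\}$, every $I_t$ equals $1$. The union of these events over $N$ has probability 1. $\square$

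## B. The Undiscounted Case

Nothing in this appendix is needed when $\gamma<1$. When $\gamma=1$ and $\mathbb P(\emptyset)>0$, the update contracts only on average, so we measure the noise at $Q_t$. Its size may then grow with the error. The following lemma, which is the sup-norm theorem of Jaakkola et al. (1994), handles such noise. Its proof combines the tail correction with a normalization in the spirit of Tsitsiklis (1994).

**Lemma B.1.** *Let Eqs. (4) and (5) hold almost surely, with a constant $\kappa\in[0,1)$ and $\mathcal F_t$-measurable tables $\Delta_t$ and $0\le\alpha_t\le1$. Suppose that $\xi_t$ is square-integrable and $\mathcal F_{t+1}$-measurable, and that for a constant $C$,*

$$
\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\le C(1+\|\Delta_t\|)^2.
$$

*Then $\Delta_t\to0$ almost surely.*

### B.1 Proof of Theorem 5.1 for $\gamma=1$

Take

$$
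G_t=(\Phi Q_t-\Phi Q^*)(x_t),\qquad\xi_t=Y_t(Q_t)-(\Phi Q_t)(x_t).
$$

By Eq. (6), the error $\Delta_t=Q_t-Q^*$ satisfies Eq. (5) with $\kappa=1-\mathbb P(\emptyset)<1$. Since $Q_t$ is $\mathcal F_t$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Also $|\xi_t|\le2(\bar r+\|Q^*\|+\|\Delta_t\|)$, and $\xi_t$ is square-integrable because $\|Q_t\|\le\|Q_0\|+t\bar r$. Lemma B.1 now gives $Q_t\to Q^*$ almost surely. $\square$

### B.2 Proof of Lemma B.1

Let $M_t\triangleq1+\max_{k\le t}\|\Delta_k\|$. It suffices to show that $\sup_tM_t<\infty$ almost surely. Indeed, $\sum_t\alpha_t\xi_t$ then converges by Lemma 5.4, and Lemma 5.3 applies.

By Lemma 5.4, the tails $R_t\triangleq\sum_{k\ge t}\alpha_k\xi_k/M_k$ exist and tend to $0$ on almost every path. Fix such a path and set $D_t\triangleq\Delta_t+M_tR_t$. Since $M_tR_{t+1}=M_tR_t-\alpha_t\xi_t$,

$$
D_{t+1}=(1-\alpha_t)D_t+\alpha_t(G_t+M_tR_t)+(M_{t+1}-M_t)R_{t+1}.
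$$

Let $\delta\triangleq(1-\kappa)/3$, and choose $m$ such that $\|R_t\|\le\delta$ for all $t\ge m$. For these $t$, as $M_t$ is nondecreasing,

$$
\|D_{t+1}\|\le\max\{\|D_t\|,(\kappa+\delta)M_t\}+\delta(M_{t+1}-M_t).
$$

Induction gives $\|D_t\|\le\|D_m\|+(\kappa+\delta)M_t$ for all $t\ge m$. Since $\kappa+2\delta=1-\delta$, it follows that $\|\Delta_t\|\le\|D_m\|+(1-\delta)M_t$. Taking the running maximum yields

$$
M_t\le M_m+\|D_m\|+(1-\delta)M_t.
$$

Hence $M_t\le(M_m+\|D_m\|)/\delta$ for all $t\ge m$. $\square$
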